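# The exact worst-case variance of the limit in primal-dual splitting with independent random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual algorithms with random projections onto a priori information converge almost surely to a solution. When solutions are not unique, the limit can depend on the draws. We determine how large its variance can be, for independent activations, a deterministic starting point, and information satisfied by some solution.

Let $d_0$ be the initial distance to the solution set, in the norm defined by the step sizes. If each projection of a prescribed sequence is executed with probability $\pi\in\,]0,1[$, the variance of the limit in this norm is at most $c(\pi)d_0^2$, where

$$
c(\pi)=\begin{cases}(1-\pi)(2+\pi)/4,&\pi\le 1/2,\\ \pi(1-\pi)\bigl(1+(1-\pi)^2\bigr),&\pi\ge 1/2.\end{cases}
$$

A fair coin gives $5/16$. Randomized Kaczmarz selection gives the constant $1/2$. We also obtain the constants for under-relaxed projections, and for time-varying rules with a lower bound on their nonzero probabilities. When the dimension and the number of sets are unrestricted, all these constants are optimal, already for systems of linear inequalities.

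**Keywords:** Primal-dual algorithm, a priori information, random projections, randomized Kaczmarz algorithm, Fejér monotonicity, reproducibility.

# Chapter 1. Introduction

## 1.1 State of the art and context

This work measures how much the output of a randomized algorithm for the following problem can change from one run to another.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces, and let $L:\mathcal H\to\mathcal G$ be linear and bounded. Let $f$ and $g$ be proper lower semicontinuous convex functions on $\mathcal H$ and $\mathcal G$, respectively. Let $h:\mathcal H\to\mathbb R$ be convex with a $\mu^{-1}$-Lipschitz gradient, where $\mu>0$. Let $C_1,\dots,C_m\subset\mathcal H$ be closed convex sets with intersection $C$. Find a point of

$$
Z=\{(x,u)\in C\times\mathcal G\mid -L^*u-\nabla h(x)\in\partial f(x),\ Lx\in\partial g^*(u)\},
$$

which is assumed to be nonempty.

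If $(x,u)\in Z$, then $x$ minimizes $f+g\circ L+h$ and $u$ solves the dual problem. The sets $C_i$ encode a priori information on $x$.

Set $C_0=\mathcal H$, fix $\lambda\in\,]0,1]$, and let $\tau,\gamma>0$ satisfy $\gamma\|L\|^2<1/\tau-1/(2\mu)$. From deterministic points $x^0=\bar x^0$ and $u^0$, we consider the routine

$$
(\forall k\in\mathbb N)\quad
\left\lfloor
\begin{aligned}
u^{k+1}&=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\
p^{k+1}&=\operatorname{prox}_{\tau f}\bigl(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))\bigr)\\
x^{k+1}&=p^{k+1}+\lambda\bigl(P_{C_{\epsilon_{k+1}}}p^{k+1}-p^{k+1}\bigr)\\
\bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.
\end{aligned}\right.\tag{1.1}
$$

The variables $(\epsilon_k)_{k\ge1}$ are independent and take values in $\{0,\dots,m\}$. Write $\pi_k^i=\mathbb P(\epsilon_k=i)$ and $I_k=\{i\mid\pi_k^i>0\}$. We always assume that the rule is *admissible*, in the following sense:

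- for some $N$, every index $i\ge1$ belongs to at least one of any $N$ consecutive sets $I_k$;
- the probabilities $\pi_k^i$ with $i\in I_k\setminus\{0\}$ are bounded away from zero.

The deterministic method with one set is due to Briceño-Arias and López Rivera [5]. The thesis [17] introduces two random versions with $\lambda=1$.

- In the *binary rule*, an order $i(k)\in\{1,\dots,m\}$ is fixed. One has $\epsilon_k=i(k)$ with probability $\pi_k$, and $\epsilon_k=0$ otherwise.
- In the *Kaczmarz rule*, every set can be drawn at every iteration.

The two rules are unified, and extended to averaged operators, in [4].

These works prove almost sure weak convergence to a $Z$-valued random variable $z^\infty$. Conclusions of this form are standard for stochastic Fejér methods [6, 11]. Quantitative studies address the rate of convergence [14, 16] or the concentration of the error [2]. The reproducibility theory of [1] compares different runs, but its variability comes from inexact oracles or initializations. We ask the following question.

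> *How random can the solution $z^\infty$ be?*

Let $d_0$ be the distance from $(x^0,u^0)$ to $Z$, in the norm (1.2) below. Fejér monotonicity gives $\operatorname{Var}z^\infty\le d_0^2$. It also shows that the limit is deterministic when $Z$ is affine [3, Proposition 5.9]. We know of no sharper general estimate, even for the randomized Kaczmarz method for linear inequalities [14].

We find the smallest $c$ for which $\operatorname{Var}z^\infty\le c\,d_0^2$ holds on all instances, with no restriction on $m$ or on the dimension. For $\lambda=1$ the answer is as follows.

| Activation rule | Smallest constant |
|---|---|
| Binary, all $\pi_k\ge\pi$, where $0<\pi\le1/2$ | $(1-\pi)(2+\pi)/4$ |
| Binary, all $\pi_k\ge\pi$, where $1/2\le\pi<1$ | $\pi(1-\pi)(1+(1-\pi)^2)$ |
| Admissible, all nonzero $\pi_k^i\ge q$, where $0<q\le1/2$ | $2(1-q)/(2-q)^2$ |
| Kaczmarz | $1/2$ |

The upper bounds begin with two known ideas: the stability of nonexpansive iterations under a change of one draw, used for stochastic gradients in [10], and the Efron–Stein inequality [7]. These give only $1/3$ for a fair coin. To reach $5/16$, we test the Fejér inequality of one run at the limit of a second, negatively correlated run. The matching examples consist of many copies of a planar experiment, linked through three shared coordinates.

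Sections 1.2 and 1.3 contain the notation and preliminaries. Chapter 2 proves the bounds, and Chapter 3 proves their optimality. Chapter 4 applies them to the transport model of [17].

## 1.2 Notation

The projector onto a nonempty closed convex set $A$ is $P_A$, and $d_A$ is the distance to $A$. We write $t_+=\max\{t,0\}$ and denote canonical basis vectors by $e_i$. The space $\mathcal H\times\mathcal G$ always carries the norm

$$
\|(x,u)\|^2=\frac{\|x\|^2}{\tau}+\frac{\|u\|^2}{\gamma}.\tag{1.2}
$$

For a random vector $F$, we set $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Thus two independent copies of $F$ are at mean squared distance $2\operatorname{Var}F$. Finally, define

$$
\kappa_0=\frac{2-\lambda}{\lambda}\ge1,\qquad
\varrho(t)=\frac{\min\{t,1-t\}}{\max\{t,1-t\}},\qquad
\Phi(\kappa,r)=\frac{1+\kappa+2r}{(1+\kappa+r)^2}.
$$

## 1.3 Operator formulation and preliminaries

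Set

$$
v^k=u^k+\gamma L(\bar x^k-x^k),\qquad z^k=(x^k,v^k),
$$

so that $z^0=(x^0,u^0)$. For $k\ge1$, set $s_k=\|x^k-p^k\|/\sqrt\tau$. Define $T(x,v)=(p,\,u+\gamma L(p-x))$, where

$$
u=\operatorname{prox}_{\gamma g^*}(v+\gamma Lx),\qquad
p=\operatorname{prox}_{\tau f}\bigl(x-\tau(L^*u+\nabla h(x))\bigr).
$$

Then $z^{k+1}$ is obtained from $Tz^k=(p^{k+1},v^{k+1})$ by a relaxed projection of the first component. Moreover, $Z=\operatorname{Fix}T\cap(C\times\mathcal G)$.

This form of the primal-dual step and its nonexpansiveness are known; see [13] and [8, Lemma 2]. The convergence statement below is that of [4, 17]. We include the proof because we need inequalities that hold along each realization.

**Proposition 1.2** The following hold.

(i) $T$ is nonexpansive. In particular, $Z$ is closed and convex.

(ii) Almost surely, $(z^k)$ and $((x^k,u^k))$ converge weakly to the same point $z^\infty\in Z$, and

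$$
(\forall z\in Z)\quad\|z^\infty-z\|^2+\kappa_0\sum_{k\ge1}s_k^2\le\|z^0-z\|^2,\tag{1.3}
$$

$$
(\forall k\in\mathbb N)\quad\|z^\infty-z^k\|\le2d_Z(z^k).\tag{1.4}
$$

**Proof.** (i) Let $\Delta$ denote the difference between the values of a quantity at two arguments of $T$. Monotonicity of $\partial g^*$ and $\partial f$ gives

$$
\frac{\|\Delta u\|^2-\|\Delta v\|^2+\|\Delta u-\Delta v\|^2}{\gamma}\le2\langle L\Delta x\mid\Delta u\rangle,
$$

$$
\frac{\|\Delta p\|^2-\|\Delta x\|^2+\|\Delta p-\Delta x\|^2}{\tau}\le-2\langle L\Delta p\mid\Delta u\rangle-2\langle\Delta\nabla h\mid\Delta p\rangle.
$$

Since $\nabla h$ is $\mu$-cocoercive [3, Corollary 18.17], the last term is at most $\|\Delta p-\Delta x\|^2/(2\mu)$. Adding the inequalities and expanding $\|\Delta u+\gamma L(\Delta p-\Delta x)\|^2$, we obtain

$$
\|\Delta Tz\|^2+\Bigl(\frac1\tau-\frac1{2\mu}-\gamma\|L\|^2\Bigr)\|\Delta p-\Delta x\|^2+\frac{\|\Delta u-\Delta v\|^2}{\gamma}\le\|\Delta z\|^2.\tag{1.5}
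$$

(ii) A relaxed projection is $\lambda/2$-averaged. Hence, for every realization and every $z\in Z$,

$$
\|z^{k+1}-z\|^2+\kappa_0s_{k+1}^2\le\|Tz^k-z\|^2\le\|z^k-z\|^2.\tag{1.6}
$$

Together with (1.5), this shows that $\sum_k s_k^2\le d_0^2/\kappa_0$, that $p^{k+1}-x^k\to0$, and that $u^{k+1}-v^k\to0$. Consequently, $v^k-u^k$, $Tz^k-z^k$ and $z^{k+1}-z^k$ tend to zero.

Since $p^k$ is independent of $\epsilon_k$,

$$
\mathbb Es_k^2=\frac{\lambda^2}{\tau}\sum_i\pi_k^i\,\mathbb E\,d_{C_i}^2(p^k).
$$

Summing over $k$ and using admissibility, we get $\max_{i\in I_k}d_{C_i}(p^k)\to0$ almost surely. The condition on $N$ consecutive sets then gives $d_{C_i}(x^k)\to0$ for every $i$.

By demiclosedness of $\mathrm{Id}-T$, all weak cluster points of $(z^k)$ lie in $Z$. Weak convergence follows from (1.6) and [3, Theorem 5.5]. Summing (1.6) and using weak lower semicontinuity gives (1.3). Starting instead at iteration $k$, with $z=P_Zz^k$, gives (1.4). ∎

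We also use the classical orthogonal decomposition on a product space. The references treat scalar functions of finitely many variables. The form below follows by taking coordinates and using martingale convergence.

**Lemma 1.3** ([7], [15, Section 8.3]) Let $F$ be a square-integrable function of $(\epsilon_k)_{k\ge1}$ with values in a separable Hilbert space. There is an $L^2$-orthogonal decomposition

$$
F-\mathbb EF=\sum_S F_S
$$

over the nonempty finite sets $S$ of positive integers. Each $F_S$ depends only on $(\epsilon_k)_{k\in S}$ and has mean zero with respect to each of these variables. If $F^{(k)}$ is obtained by replacing $\epsilon_k$ with an independent copy, then

$$
\tfrac12\mathbb E\|F-F^{(k)}\|^2=\sum_{S\ni k}\mathbb E\|F_S\|^2.
$$

# Chapter 2. Upper bounds for the variance of the limit

In this chapter we bound the variance for the three classes of rules by a single argument.

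**Theorem 2.1** Consider the setting of Problem 1.1 and the routine (1.1) with an admissible rule. Then the following hold.

(i) If the rule is binary and $\pi_k\ge\pi$ for every $k$, where $\pi\in\,]0,1[$, then

$$
\operatorname{Var}z^\infty\le\Phi\Bigl(\frac{\kappa_0}{1-\pi},\varrho(\pi)\Bigr)d_0^2.
$$

(ii) If $\pi_k^i\ge q$ for every $k$ and every $i\in I_k$, including $i=0$, where $q\in\,]0,1/2]$, then

$$
\operatorname{Var}z^\infty\le\Phi\bigl(\kappa_0,\varrho(q)\bigr)d_0^2.
$$

(iii) In all cases, $\operatorname{Var}z^\infty\le\Phi(\kappa_0,0)d_0^2=\lambda d_0^2/2$.

**Proof.** Let $(\kappa,r)$ be the arguments of $\Phi$ in the item under consideration. For $k\ge1$, set

$$
(\kappa_k,r_k)=\Bigl(\frac{\kappa_0}{1-\pi_k},\varrho(\pi_k)\Bigr)
$$

in case (i) when $\pi_k<1$. In all other situations, set $(\kappa_k,r_k)=(\kappa,r)$. Then $r_k\in[0,1]$ and

$$
\kappa_k\ge\kappa\ge1,\qquad \kappa_k+r_k\ge\kappa+r,\qquad (\forall i\in I_k)\quad(1+r_k)\pi_k^i\ge r_k.\tag{2.1}
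$$

The middle inequality holds because $t\mapsto\kappa_0/(1-t)+\varrho(t)$ is nondecreasing. This is clear on $]0,1/2]$, and on $]1/2,1[$ the derivative is $\kappa_0/(1-t)^2-1/t^2\ge0$.

The variable $F=z^\infty$ is bounded by (1.3). Decompose it as in Lemma 1.3, and put

$$
W_S=\mathbb E\|F_S\|^2,\qquad V=\sum_SW_S=\operatorname{Var}F,
$$

$$
\Sigma=\kappa_0\,\mathbb E\sum_{k\ge1}s_k^2,\qquad R=\|\mathbb EF-z^0\|.
$$

*Step 1: changing one draw.* Replace $\epsilon_k$ with an independent copy, and let $\hat x^k$ be the resulting primal iterate. The two runs have the same $p^k$ and $v^k$, and afterwards they apply the same nonexpansive operators. Weak lower semicontinuity therefore gives

$$
\|F-F^{(k)}\|^2\le\|x^k-\hat x^k\|^2/\tau\quad\text{almost surely}.
$$

Given $\epsilon_1,\dots,\epsilon_{k-1}$, the vectors $x^k-p^k$ and $\hat x^k-p^k$ are independent and identically distributed. Their conditional variance is at most their conditional second moment. For the binary rule, it is exactly $1-\pi_k$ times that moment. Lemma 1.3 yields

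$$
\kappa_k\sum_{S\ni k}W_S\le\kappa_0\,\mathbb Es_k^2.
$$

Summing over $k$, and writing $\kappa_S=\sum_{k\in S}\kappa_k$, we obtain

$$
\sum_S\kappa_SW_S\le\Sigma.\tag{2.2}
$$

*Step 2: comparison with the nearest solution.* Take $z=P_Zz^0$ in (1.3) and take expectations. This gives

$$
V+\|\mathbb EF-z\|^2+\Sigma\le d_0^2.
$$

Since $\|\mathbb EF-z\|\ge|R-d_0|$, it follows from (2.2) that

$$
\sum_S(1+\kappa_S)W_S\le2Rd_0-R^2.\tag{2.3}
$$

*Step 3: comparison with a negatively correlated run.* Let the pairs $(\epsilon_k,\tilde\epsilon_k)$ be independent over $k$, with

$$
\mathbb P(\epsilon_k=i,\ \tilde\epsilon_k=j)=(1+r_k)\pi_k^i\pi_k^j-r_k\pi_k^i\mathbf 1_{\{i=j\}}.\tag{2.4}
$$

These numbers are nonnegative by (2.1), and both marginals equal $(\pi_k^i)_i$. If $\mathbb E\phi(\epsilon_k)=0$, then

$$
\mathbb E(\phi(\tilde\epsilon_k)\mid\epsilon_k)=-r_k\phi(\epsilon_k).
$$

Let $\tilde F$ be the limit of the run driven by $(\tilde\epsilon_k)$, with components $\tilde F_S$. Set $\rho_S=\prod_{k\in S}(-r_k)$. Applying the last identity to each variable gives $\mathbb E(\tilde F_S\mid(\epsilon_k)_k)=\rho_SF_S$. Hence

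$$
\mathbb E\|F-\tilde F\|^2=2V-2\sum_S\rho_SW_S,\qquad \mathbb E\|z^0-\tilde F\|^2=R^2+V.
$$

Almost surely, (1.3) holds for all points of $Z$ simultaneously. We may therefore take $z=\tilde F$, although this point is correlated with the whole first run. Taking expectations and using (2.2), we find

$$
\sum_S(1+\kappa_S-2\rho_S)W_S\le R^2.\tag{2.5}
$$

*Step 4: elimination of $R$.* Set $\theta=r/(1+\kappa+2r)\in[0,1[$. Adding $\theta$ times (2.5) to (2.3) gives

$$
\sum_S\bigl[(1+\theta)(1+\kappa_S)-2\theta\rho_S\bigr]W_S\le2Rd_0-(1-\theta)R^2\le\frac{d_0^2}{1-\theta}.\tag{2.6}
$$

We claim that every bracket is at least

$$
(1+\theta)(1+\kappa)+2\theta r=1+\kappa+r.
$$

For $S=\{k\}$, the difference equals

$$
(1-\theta)(\kappa_k-\kappa)+2\theta(\kappa_k+r_k-\kappa-r),
$$

which is nonnegative by (2.1). For $|S|\ge2$, we have $\kappa_S\ge\kappa+1$ and $\rho_S\le1$. The difference is then at least $1-\theta(1+2r)\ge1-r\ge0$.

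Thus (2.6) yields

$$
V\le\frac{d_0^2}{(1-\theta)(1+\kappa+r)}=\Phi(\kappa,r)d_0^2.\qquad∎
$$

**Remark 2.2**

1. **Exact projections.** For $\lambda=1$, the theorem gives the table in Section 1.1. The binary constant has a corner at $\pi=1/2$, with slopes $-1/2$ on the left and $-1/4$ on the right. The coupling (2.4) explains this. When all $\pi_k=\pi\le1/2$, the two runs never project at the same iteration. When all $\pi_k=\pi\ge1/2$, they never skip the same iteration.

2. **The coupling.** The correlation $-q/(1-q)$ used in (ii) is familiar from the design of Markov chain samplers [9].

3. **Averaged operators.** Replace each relaxed projection by a $\lambda/2$-averaged operator with fixed point set $C_i$. Proposition 1.2 remains valid, using fixed point residuals and demiclosedness in place of the distances $d_{C_i}$. The proof of Theorem 2.1 is unchanged.

4. **Stochastic gradients.** The preceding item covers stochastic gradient descent on finitely many convex functions with $\beta$-Lipschitz gradients and a common minimizer. For a constant step $\eta\in\,]0,1/\beta]$ and admissible sampling, the variance of the limit is at most $\eta\beta d_0^2/2$.

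# Chapter 3. Extremal systems of linear inequalities

In this chapter we prove that the three constants are optimal.

By a *linear instance* we mean that $\mathcal H=\mathcal G$ is finite-dimensional, the sets $C_i$ are half-spaces (repetitions are allowed), and

$$
f=g=h=0,\qquad L=\mathrm{Id},\qquad\tau=\mu=1,\qquad\gamma=1/4,\qquad u^0=0.
$$

Then $u^k=0$, $Z=C\times\{0\}$ and $d_0=d_C(x^0)$. The routine (1.1) reduces to successive relaxed projections. Since $(x^k)$ is Fejér monotone with respect to $C$,

$$
\|x^\infty-x^k\|\le2d_C(x^k).\tag{3.1}
$$

The examples are assembled from a planar experiment. Fix $\xi^0\in\mathbb R^2$ and finitely many half-planes

$$
H_j=\{\zeta\in\mathbb R^2\mid\langle a_j\mid\zeta\rangle+\beta_j\le0\},\qquad\|a_j\|=1,\quad\beta_j\ge0.
$$

They need not have a common point. A *trial* is a finite sequence of independent draws, each with finitely many outcomes. Every outcome is either blank or labelled with some $H_j$. Starting from $\xi^0$, we apply the relaxed projections onto the half-planes drawn, and do nothing on a blank outcome.

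Let $\xi$ be the final point. Let $\ell_j$ be the total length of the steps made with $H_j$, so that $\xi=\xi^0-\sum_j\ell_ja_j$. Define

$$
\bar\ell_j=\mathbb E\ell_j,\qquad w=\mathbb E\xi-\xi^0=-\sum_j\bar\ell_ja_j,\qquad\delta=\sum_j\bar\ell_j\beta_j,
$$

$$
A=2\delta+\|w\|^2,\qquad B=2\delta-\langle w\mid\xi^0\rangle,\qquad K=\{\zeta\mid(\forall j)\ \langle a_j\mid\zeta\rangle\le0\}.
$$

The following proposition turns a trial into consistent systems of inequalities.

**Proposition 3.1** Consider a trial with $A>0$ and with $\bar\ell_j>0$ whenever $\beta_j>0$. Let $c\ge0$. Suppose that $\operatorname{Var}x^\infty\le c\,d_0^2$ for every linear instance with the following form of rule:

- the rule is periodic, and one period consists of several copies of the draws of the trial;
- blank outcomes select $C_0$, and every other outcome in a period has its own index.

Then

$$
\sqrt c\,\frac{|B|}{\sqrt A}\ge\sqrt{\operatorname{Var}\xi}-2\sqrt{\mathbb E\,d_K^2(\xi)}.\tag{3.2}
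$$

**Proof.** *Step 1: an auxiliary curve.* Fix $\eta>0$, and set $\theta=B/A$ and $o=\xi^0+\theta w$. In $\mathbb R^3$, consider the smooth curve and the two points

$$
y(t)=\Bigl(\sqrt{2\delta}\,t,\ \sqrt{2\delta t(1-t)+\eta^2},\ 0\Bigr)\quad(0\le t\le1),
$$

$$
y^*=(\sqrt{2\delta},0,0),\qquad y^\circ=(\theta\sqrt{2\delta},0,\eta).
$$

For every real $\alpha$,

$$
\|y(t)-\alpha y^*\|^2=2\delta\bigl(\alpha^2+(1-2\alpha)t\bigr)+\eta^2.
$$

Differentiating with $\alpha=1$ and $\alpha=\theta$, and using $y'(t)\perp e_3$, we get

$$
\langle y'(t)\mid y^*-y(t)\rangle=\delta,\qquad\langle y'(t)\mid y^\circ-y(t)\rangle=(2\theta-1)\delta.\tag{3.3}
$$

Define

$$
b_j(t)=\frac{\beta_j}{\delta}\,y'(t)+\frac{\langle a_j\mid o\rangle+2(1-\theta)\beta_j}{\eta}\,e_3.
$$

If $\delta=0$, all $\beta_j$ vanish, $y$ is constant, and the first term is read as zero. By (3.3),

$$
\langle b_j(t)\mid y^*-y(t)\rangle=\beta_j,\qquad\langle b_j(t)\mid y^\circ-y(t)\rangle=\langle a_j\mid o\rangle+\beta_j.\tag{3.4}
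$$

Moreover, $-\langle w\mid o\rangle+2(1-\theta)\delta=B-\theta A=0$. Therefore

$$
\sum_j\bar\ell_jb_j(t)=y'(t).\tag{3.5}
$$

*Step 2: the instance.* Fix $n\ge1$. Let $\mathcal H=(\mathbb R^2)^n\times\mathbb R^3$, with elements $(\xi_1,\dots,\xi_n,Y)$. For $1\le i\le n$, put $t_i=(i-1)/n$ and define the half-spaces

$$
C_{ij}=\Bigl\{\langle a_j\mid\xi_i\rangle+\beta_j\le\bigl\langle b_j(t_i)\mid Y/\sqrt n-y(t_i)\bigr\rangle\Bigr\}.
$$

One period consists of $n$ copies of the trial. In copy $i$, the label $H_j$ is replaced by $C_{ij}$. We start from

$$
x^0=(\xi^0,\dots,\xi^0,\sqrt n\,y(0)).
$$

By (3.4),

$$
K^n\times\{\sqrt n\,y^*\}\subset C\qquad\text{and}\qquad(o,\dots,o,\sqrt n\,y^\circ)\in C.\tag{3.6}
$$

In particular, the system is consistent, and

$$
d_0^2\le n\bigl(\theta^2\|w\|^2+2\delta\theta^2+2\eta^2\bigr)=n\Bigl(\frac{B^2}{A}+2\eta^2\Bigr).\tag{3.7}
$$

*Step 3: the first period.* In this step, constants in $O(\cdot)$ may depend on the trial and on $\eta$. They do not depend on $n$, $i$ or the draws.

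Let $\Delta_i$ be the value of $Y/\sqrt n-y(i/n)$ after copy $i$, so that $\Delta_0=0$. During copy $i$, only $\xi_i$ and $Y$ change. Write $\Delta=Y/\sqrt n-y(t_i)$ for the current deviation. A relaxed projection onto $C_{ij}$ performs

$$
\xi_i\leftarrow\xi_i-\sigma a_j,\qquad\Delta\leftarrow\Delta+\frac{\sigma}{n}b_j(t_i),
$$

where

$$
\sigma=\lambda\,\frac{\bigl(\langle a_j\mid\xi_i\rangle+\beta_j-\langle b_j(t_i)\mid\Delta\rangle\bigr)_+}{1+\|b_j(t_i)\|^2/n}.
$$

Run the planar trial with the same draws, and let $\zeta$ be its current point. Its step length is $\sigma^\circ=\lambda(\langle a_j\mid\zeta\rangle+\beta_j)_+=O(1)$. Put

$$
D=\|\xi_i-\zeta\|+\|\Delta\|+1/n.
$$

Then $|\sigma-\sigma^\circ|=O(D)$, so one draw multiplies $D$ by at most a constant. A trial has a fixed number of draws. Thus $D=O(\|\Delta_{i-1}\|+1/n)$ throughout copy $i$.

Let $\zeta_i$ and $\ell_{ij}$ be the final point and the total lengths in this planar trial. At the end of copy $i$,

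$$
\xi_i=\zeta_i+O(\|\Delta_{i-1}\|+1/n).\tag{3.8}
$$

Using (3.5) and $y(t_i+1/n)-y(t_i)=y'(t_i)/n+O(n^{-2})$, we also obtain

$$
\Delta_i=\Delta_{i-1}+\frac1n\sum_j(\ell_{ij}-\bar\ell_j)b_j(t_i)+O\Bigl(\frac{\|\Delta_{i-1}\|}{n}+\frac1{n^2}\Bigr).
$$

The sum is bounded, centered and independent of $\Delta_{i-1}$. Apply the inequality $\|a+b\|^2\le(1+1/n)\|a\|^2+(1+n)\|b\|^2$, with $b$ the remainder. It gives

$$
\mathbb E\|\Delta_i\|^2\le\bigl(1+O(1/n)\bigr)\mathbb E\|\Delta_{i-1}\|^2+O(n^{-2}).
$$

Consequently, $\mathbb E\|\Delta_i\|^2=O(1/n)$ for $0\le i\le n$.

Let $\hat x$ be the iterate after the first period, and set $X=(\zeta_1,\dots,\zeta_n,\sqrt n\,y(1))$. The last estimate and (3.8) give

$$
\mathbb E\|\hat x-X\|^2=O(1).\tag{3.9}
$$

*Step 4: the limit.* The points $\zeta_i$ are independent copies of $\xi$, so $\operatorname{Var}X=n\operatorname{Var}\xi$. Since $\|y(1)-y^*\|=\eta$, (3.6) yields

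$$
\mathbb E\,d_C^2(X)\le n\bigl(\mathbb E\,d_K^2(\xi)+\eta^2\bigr).
$$

By (3.1), $\|x^\infty-X\|\le2d_C(X)+3\|\hat x-X\|$. The square root of the variance is a seminorm dominated by the $L^2$ norm. Hence (3.9) implies

$$
\sqrt{\operatorname{Var}x^\infty}\ge\sqrt n\Bigl(\sqrt{\operatorname{Var}\xi}-2\sqrt{\mathbb E\,d_K^2(\xi)+\eta^2}\Bigr)-O(1).
$$

Combine this with the hypothesis on $c$ and with (3.7). Dividing by $\sqrt n$, letting $n\to\infty$, and then letting $\eta\to0$ gives (3.2). ∎

**Theorem 3.2** Let $\lambda\in\,]0,1]$. On linear instances of unrestricted dimension and number of sets, none of the constants in Theorem 2.1 can be decreased. More precisely, the following hold.

(i) For every $\pi\in\,]0,1[$, the constant $\Phi(\kappa_0/(1-\pi),\varrho(\pi))$ is optimal for the binary rule with cyclic order and $\pi_k\equiv\pi$.

(ii) Fix a probability vector with at least two entries, all positive, and smallest entry $q$. The constant $\Phi(\kappa_0,\varrho(q))$ is optimal among periodic rules that use this vector at every iteration, on supports $I_k$ that may vary with $k$.

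(iii) The constant $\lambda/2$ is optimal for independent uniform sampling from $\{1,\dots,m\}$.

**Proof.** Let $c$ be a constant valid for the class under consideration.

(i) and (ii): We construct a trial that starts at $\xi^0=se_1$. Its first draw has a distinguished outcome of probability $q\le1/2$, which we call *rare*. The other outcomes are *common*. The choices are as follows.

| Case | Probability $q$ | $s$ | Blank outcome |
|---|---|---|---|
| (i), $\pi\le1/2$ | $\pi$ | $0$ | the common one |
| (i), $\pi>1/2$ | $1-\pi$ | $1$ | the rare one |
| (ii) | the smallest entry | $q$ | none |

Label the common outcomes with $H_1$ and the rare outcome with $H_2$, where

$$
a_1=e_1,\quad\beta_1=\frac s\lambda-s,\qquad a_2=-e_1,\quad\beta_2=s+\frac{1-s}{\lambda}.
$$

A common outcome moves $\xi^0$ to $0$, and the rare outcome moves it to $e_1$. In case (i), one of these steps has length zero. We omit its half-plane and leave that outcome blank, as the table indicates.

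The remaining draws have the same probabilities and blank outcomes as the first. They turn $e_1$ towards $e_2$ while fixing $0$, by the classical device of many nearly parallel projections; see, for example, [12].

Let $\varphi$ be a right angle divided by an integer $M\ge2$. For $l=1,\dots,M$, take the half-plane through the origin with outer normal $(\sin l\varphi,-\cos l\varphi)$. Exact projections onto these half-planes, in this order, fix $0$ and send $e_1$ to $(\cos\varphi)^Me_2$.

Use each of these half-planes as the label of all nonblank outcomes in $M'$ consecutive draws. As $M'\to\infty$, each such group acts, in probability, as the exact projection. All points after the first draw have norm at most $1$, and $(\cos\varphi)^M\to1$ as $M\to\infty$. We therefore obtain a sequence of trials for which

$$
\xi-\mathbf 1_{\{\text{first outcome rare}\}}\,e_2\to0\quad\text{in }L^2.
$$

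Every cone $K$ in this sequence contains $0$ and $e_2$. Hence

$$
\mathbb E\,d_K^2(\xi)\to0,\qquad\operatorname{Var}\xi\to q(1-q),\qquad w\to(-s,q).
$$

Set $\nu=(1-q)s^2+q(1-s)^2=s^2-2qs+q$. Only the first draw contributes to $\delta$, so

$$
\delta=(1-q)s\beta_1+q(1-s)\beta_2=\frac\nu\lambda+qs-s^2.
$$

It follows that

$$
B\to2\delta+s^2=q+\kappa_0\nu,\qquad A\to q+\kappa_0\nu+q^2>0.
$$

Thus Proposition 3.1 applies to all sufficiently late trials in the sequence. In case (i), its rules are binary with cyclic order. Passing to the limit in (3.2), we find

$$
c\ge\frac{q(1-q)\,(q+\kappa_0\nu+q^2)}{(q+\kappa_0\nu)^2}=\Phi\Bigl(\frac{\kappa_0\nu}{q(1-q)},\frac q{1-q}\Bigr).
$$

In both rows for (i), $\nu/(q(1-q))=1/(1-\pi)$ and $q/(1-q)=\varrho(\pi)$. In (ii), $\nu=q(1-q)$. These are the asserted constants.

(iii): Fix $\alpha\in\,]0,1[$. In $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, take $x^0=e_0$ and

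$$
C_i=\{x\mid\langle\sqrt\alpha\,e_0+\sqrt{1-\alpha}\,e_i\mid x\rangle\le0\}.
$$

Since $0\in C$, we have $d_0\le1$. If the first $n$ draws are distinct, induction gives

$$
x^n=(1-\lambda\alpha)^ne_0-\lambda\sqrt{\alpha(1-\alpha)}\sum_{j=1}^n(1-\lambda\alpha)^{j-1}e_{\epsilon_j}.
$$

Deleting the $e_0$ component produces a point of $C$. By (3.1), $\|x^\infty-x^n\|\le2(1-\lambda\alpha)^n$.

Consider two independent runs. As $m\to\infty$, their first $n$ draws are $2n$ distinct indices with probability tending to one. On that event,

$$
\|x^\infty-\tilde x^\infty\|\ge\Bigl(2\lambda^2\alpha(1-\alpha)\sum_{j=0}^{n-1}(1-\lambda\alpha)^{2j}\Bigr)^{1/2}-4(1-\lambda\alpha)^n.
$$

On the other hand, $\mathbb E\|x^\infty-\tilde x^\infty\|^2\le2c$. Letting $m\to\infty$ and then $n\to\infty$, we obtain

$$
c\ge\frac{\lambda(1-\alpha)}{2-\lambda\alpha}.
$$

The result follows as $\alpha\to0$. ∎

**Remark 3.3**

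1. **Redundant information.** In the application of [17], the sets $C_i$ repeat constraints that are already part of the problem. The constants remain optimal under this restriction.

   To see this, take a linear instance, replace $g=0$ by the indicator function of $C$, and let $\gamma\to0$. The set $Z$ and the distance $d_0$ do not change, and
   $$u^{k+1}=\gamma(\mathrm{Id}-P_C)(u^k/\gamma+\bar x^k).$$
   For fixed $k$, induction gives $u^k,v^k=O(\gamma)$. Thus the new $z^k$ is within $O(\sqrt\gamma)$, in the norm (1.2), of $(x^k,0)$, where $x^k$ is the original iterate. By (1.4) and (3.1), the two limits are within $4d_C(x^k)+O(\sqrt\gamma)$. Letting $\gamma\to0$ and then $k\to\infty$ shows that their variances become arbitrarily close.

2. **Independence is essential.** Let $\lambda=1$. In $\mathbb R^{n+1}$, list the half-spaces of the $n$ quarter turns from $e_0$ to $e_1,\dots,e_n$. Run cyclic projections from $e_0$, beginning with a uniformly chosen turn $i$. After that turn, the iterate is the feasible point $(\cos\varphi)^Me_i$. The limit has variance $(1-1/n)(\cos\varphi)^{2M}$, while $d_0\le1$. So the Fejér bound $d_0^2$ cannot be improved for general dependent activations.

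3. **Stochastic gradients.** Applying Theorem 3.2(iii) to the functions $\beta d_{C_i}^2/2$ shows that the constant in Remark 2.2.4 is optimal.

# Chapter 4. Application to arc capacity expansion

In this chapter we apply the bounds to the transport model of [17, Chapter 4].

Let $\Xi$ be a finite set of scenarios with probabilities $p_\xi>0$, and let $\mathsf N$ be the arc-route incidence matrix of a network. The unknowns are the expansions $x_\xi$ and the route flows $w_\xi$. The objective is

$$
h(x,w)=\sum_{\xi\in\Xi}p_\xi\Bigl[\tfrac12x_\xi^\top Qx_\xi+\sum_a\int_0^{(\mathsf Nw_\xi)_a}t_{a,\xi}(s)\,ds\Bigr],
$$

where $Q$ is symmetric positive definite and the travel times $t_{a,\xi}$ are increasing and Lipschitz. There are three groups of constraints:

- the expansions coincide across scenarios and lie in a box;
- the flows are nonnegative and meet the demands;
- the capacity inequalities $\mathsf Nw_\xi-x_\xi\le c_\xi$ hold.

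This is an instance of Problem 1.1. The function $f$ is the indicator of the first two groups, $L(x,w)=(x_\xi,\mathsf Nw_\xi)_\xi$, and $g\circ L$ is the indicator of the third group. Each $C_i$ is defined by a selection of capacity inequalities.

**Corollary 4.1** Suppose that $Z\ne\varnothing$ and that the travel times are strictly increasing. Let $z^*$ be the point of $Z$ of least norm. Perform two independent runs of (1.1) from the origin, with $\lambda=1$ and the same admissible rule. Then the following hold.

(i) Almost surely, their limits have the same expansions and the same arc flows.

(ii) Their limiting route flows and multipliers satisfy

$$
\mathbb E\Bigl(\frac{\|w^\infty-\tilde w^\infty\|^2}{\tau}+\frac{\|u^\infty-\tilde u^\infty\|^2}{\gamma}\Bigr)\le\|z^*\|^2.
$$

For the binary rule with a fair coin, the right-hand side can be replaced by $\frac58\|z^*\|^2$.

**Proof.** The objective is strictly convex as a function of $(x_\xi,\mathsf Nw_\xi)_\xi$, and the feasible set is convex. This proves (i). Consequently, the left-hand side in (ii) equals $2\operatorname{Var}z^\infty$. Since $d_0=\|z^*\|$, the estimates follow from Theorem 2.1. ∎

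**Remark 4.2** The constant $5/8$ applies to the activation rule of Algorithms 5–7 in [17], and the constant $1$ to that of Algorithms 11–13. Neither depends on the network or on the number of scenarios. We do not claim that they are optimal within this class of network problems.

# Chapter 5. Conclusions and future work

For independent activations and relaxation parameters in $]0,1]$, we have determined the worst-case variance of the solution returned by primal-dual splitting with random projections. The worst case is taken over all dimensions and numbers of sets, and it is approached by systems of linear inequalities. With exact projections, the constant is $5/16$ for a fair coin and $1/2$ for Kaczmarz selection. For general dependent activations, no constant below $1$ is valid.

The following questions are not settled here.

(a) What is the optimal constant in a fixed dimension, or for a fixed number of sets?

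(b) What is the optimal binary constant for over-relaxed projections?

(c) What is the optimal constant within the capacity expansion model?

# Bibliography

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, Reproducibility in optimization: theoretical framework and limits, *NeurIPS*, 2022.

[2] T. Anderson, M. Collins, J. Haddock, J. Lok and E. Rebrova, Beyond expectation: concentration inequalities for randomized iterative methods, arXiv:2511.20877.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] L. Briceño-Arias, J. Deride and C. Vega, Random activations in primal-dual splittings for monotone inclusions with a priori information, *J. Optim. Theory Appl.* 192 (2022); arXiv:2011.02652.

[5] L. Briceño-Arias and S. López Rivera, A projected primal-dual splitting for solving constrained monotone inclusions, arXiv:1805.11687.

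[6] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015).

[7] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981).

[8] O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, arXiv:2206.03041.

[9] A. Frigessi, C.-R. Hwang and L. Younes, Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields, *Ann. Appl. Probab.* 2 (1992).

[10] M. Hardt, B. Recht and Y. Singer, Train faster, generalize better: stability of stochastic gradient descent, *ICML*, 2016.

[11] N. Hermer, D. R. Luke and A. Sturm, Random function iterations for consistent stochastic feasibility, arXiv:1808.05426.

[12] E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.* 219 (2017).

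[13] P. Latafat, N. M. Freris and P. Patrinos, A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization, *IEEE Trans. Automat. Control* 64 (2019).

[14] D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.* 35 (2010).

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] N. Pischke and T. Powell, Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces, arXiv:2605.06129.

[17] Thesis on primal-dual algorithms with random binary and randomized Kaczmarz projections, Departamento de Matemática. Theorems 2.1 and 3.1 and Chapter 4; see [4] for an extended treatment.
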